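# A short proof that finding minimal Voronoi covers is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heath and Kasif showed that it is NP-hard to decide whether a planar polygonal tessellation is refined by the Voronoi diagram of at most $k$ points. We give a short proof by reduction from Partition. The tessellation is a single row of thin rhombi, specified by a list of lengths written in binary. No planar embedding, wires, bends or clause gadgets are needed. In addition, we use the same rhombus in a second reduction to show that the problem remains NP-hard for polynomially bounded integer coordinates.

## 1. Introduction

A nearest neighbor classifier labels each point of the plane according to the closest stored example. Its class boundaries therefore run along the edges of a Voronoi diagram. To teach the classifier a polygonal concept exactly, one must supply examples whose Voronoi diagram contains all the boundaries of the concept. How few examples will do?

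Heath and Kasif [5] called this the Voronoi cover problem and showed that it is NP-hard. Their reduction is from Planar 3-SAT. It uses a variable gadget with at least eighteen regions, a clause gadget of four rectangles, and straight and angled connectors, all laid out along a planar embedding of the formula.

We prove the same theorem with one shape, a thin rhombus, repeated along a line. The geometry is confined to three short lemmas about a single rhombus. The rest is addition and subtraction of lengths, and the only hardness result used is that of Partition. This proof ends with Theorem 4.4. Since Partition involves large numbers, we also show in Section 5 that the same three lemmas give strong NP-hardness. Theorem 4.4 does not depend on that section.

Several ingredients have a history. From Heath and Kasif [5] we take the ideas of counting interior points together with their reflections, of passing a position along a chain of regions, and of forcing one of two regions to hold a second point. Their chains carry a truth value, while ours carries a partial sum. Aloupis et al. [1] construct covers by placing mirror pairs of points on empty circles around the vertices, and our covers are of this kind. Rohrer and Weber [7] prove NP-completeness of a related problem, in which the points must be selected from a given training set, using planar gadgets similar to those of [5]. For the Voronoi cover problem itself, the proof in [5] is the only earlier one we know.

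## 2. Problem definition

Let $P$ be a finite set of points in the plane, called *sites*. The *cell* of a site is the closed convex set of points to which no other site is nearer. We call $P$ a *Voronoi cover* of a polygonal tessellation $T$ if every region of $T$ is a union of cells. Equivalently, every edge of $T$ lies in the union of the Voronoi edges of $P$.

The *Voronoi cover problem* asks, given $T$ and an integer $k$, whether $T$ has a Voronoi cover with at most $k$ sites. The sites may be placed anywhere. As in [5], the unbounded exterior counts as a region, and regions need not be convex. Our tessellations have integer vertices, written in binary.

For a given $P$, we write $r(z)$ for the distance from a point $z$ to the nearest site.

## 3. Minimal Voronoi covers and Partition

An instance of Partition is a list of positive integers $a_1,\dots,a_n$. The question is whether there are signs $\varepsilon_i\in\{-1,1\}$ with $\sum_i\varepsilon_i a_i=0$. This problem is NP-complete (Karp [6]; see also [4]).

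Multiplying all the numbers by $16n$ does not change the answer, so we assume that every $a_i$ is a multiple of $16n$. A signed sum of absolute value less than $16n$ is then zero. We put $S=a_1+\dots+a_n$.

## 4. Construction

We begin with an informal overview. Consider the values of $r$ at the two ends of a thin rhombus of length $\ell$. With five sites, the rhombus turns a value $x$ at one end into approximately $\ell-x$ at the other. A sixth site allows it to copy $x$ instead.

Now place three long rhombi, of lengths $L$, $L+a$ and $L$, between two short ones. The short ones keep $r$ small at both ends. Three subtractions would turn a small value into a large one, so the first or the third rhombus must copy. The result is $x-a$ in one case and $x+a$ in the other. This is the choice of a sign.

### 4.1. Rhombus gadget

A *rhombus of length $\ell$* has diagonals of lengths $\ell\ge4$ and $2$. The ends $u,v$ of the long diagonal are its *tips*. Its *slab* is the open strip between the lines through $u$ and $v$ perpendicular to $uv$. Throughout this subsection, $R$ is such a rhombus. Reflection in a side means reflection in the line containing it.

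**Lemma 4.1.** *If $p$ is interior to $R$ and $q$ is its reflection in a side, then $q$ lies in the slab of $R$ and $|pq|\le4$.*

**Proof.** Say the side contains $u$ and makes an angle $\theta$ with $uv$. Since $\tan\theta=2/\ell\le1/2$, we have $\theta<30^\circ$. The angle between $uq$ and $uv$ is less than $3\theta<90^\circ$, and $0<|uq|=|up|<\ell$. Hence $q$ is in the slab. Opposite sides of $R$ lie on lines at most $2$ apart, so $|pq|\le4$. ∎

We first find how many sites $R$ needs. Suppose that $R$ is a region of a tessellation with Voronoi cover $P$. A site *belongs* to $R$ if it lies in $R$ or is the reflection of such a site in a side of $R$. The sites in $R$ are interior to it, so Lemma 4.1 applies to them. Call $R$ *tight* if $r(u)+r(v)\ge\ell$, and *loose* otherwise.

**Lemma 4.2.**

*(a) We have $r(u),r(v)\le\ell$ and $r(u)+r(v)\le\ell+2$.*

*(b) At least five sites belong to $R$, and at least six if $R$ is loose.*

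*(c) If $R$ is loose and exactly six sites belong to it, then $r(u)=r(v)$.*

**Proof.** Being a union of cells, $R$ contains a site. This site is within $\ell$ of each tip and within $1$ of a point of $uv$, which gives (a).

Call $(p,e)$ a *contact* if $p$ is a site in $R$ whose cell meets the side $e$ in a segment of positive length. The cell across this segment is that of the reflection $q$ of $p$ in $e$. The cell of $q$ lies beyond the line of $e$, so it meets $R$ only along $e$. Thus $q$ determines $e$, and hence $p$. Different contacts therefore give different sites outside $R$. Every side has a contact, so at least four sites outside $R$ belong to $R$.

If one cell contains both tips, then $R$ is tight by the triangle inequality. A loose rhombus therefore contains at least two sites. This proves (b).

In (c), there are exactly two sites in $R$, and each side has exactly one contact. The bisector of the two sites cuts $R$ into their cells. It cannot cross a side between its endpoints, so it contains a diagonal. This is the short diagonal, because no cell contains both tips. Reflection in it exchanges the two sites and exchanges the tips, so $r(u)=r(v)$. ∎

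Next we attain these counts. We say that radii $\alpha,\beta\ge1$, assigned to $u$ and $v$, *fit* $R$ if

$$\alpha+\beta=\ell\qquad\text{or}\qquad\alpha=\beta<\ell/2 .$$

In the second case we say that they *split* $R$. Place *axis sites* $p,p'$ on $uv$ with $|up|=\alpha$ and $|vp'|=\beta$. These coincide unless $R$ is split. Add the reflections of $p$ in the two sides at $u$, and those of $p'$ in the two sides at $v$. This gives five *standard sites* in all, or six if $R$ is split.

The four *guard discs* of $R$ are the open discs of radius $\alpha$ about $u$, of radius $\beta$ about $v$, and of radius $\ell/2$ about each end of the short diagonal.

**Lemma 4.3.** *Suppose that $\alpha,\beta$ fit $R$, that $P$ contains the standard sites, and that no other site lies in a guard disc. Then the sides of $R$ lie in the union of the Voronoi edges of $P$.*

**Proof.** By symmetry it is enough to consider a side $ut$, where $t$ is an end of the short diagonal. Each standard site is at distance $\alpha$ from $u$ or at distance $\beta$ from $v$, and $\alpha+\beta\le\ell$. So $p$ is a nearest site to $u$.

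We also have $|tp|=|tp'|\le(\ell/2-1)+1=\ell/2$. Reflecting $p$ or $p'$ in a side cannot bring it nearer to $t$, since all of $R$ lies on one side of the mirror. So $p$ is a nearest site to $t$.

By convexity, the cell of $p$ contains $ut$. The reflection of $p$ in $ut$ is equally near to every point of $ut$, so these points lie on Voronoi edges. ∎

### 4.2. Putting it all together

Place rhombi from left to right, with their long diagonals on the $x$-axis, so that consecutive ones share a tip. Their lengths are

$$4,\ \ S+2,\ \ \underbrace{6S,\ \ 6S+a_i,\ \ 6S,\ \ 2S}_{\text{block } i,\ \text{ for } i=1,\dots,n},\ \ S+2,\ \ 4 .$$

Let $T$ consist of these $m=4n+4$ rhombi and their exterior, and let $k=5m+n$. All the lengths are even, so the vertices have integer coordinates if the row starts at the origin. The instance is computable in polynomial time.

**Theorem 4.4.** *The Voronoi cover problem is NP-hard.*

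**Proof.** We show that the Partition instance has a solution if and only if $T$ has a cover with at most $k$ sites.

*From signs to a cover.* Suppose that $\sum_i\varepsilon_ia_i=0$, and put $d_i=(-1)^i\sum_{j\le i}\varepsilon_ja_j$. Then $d_0=d_n=0$ and $d_{i-1}+d_i=\pm a_i$. Also $|d_i|\le S/2$, since the numbers of each sign total $S/2$.

For block $i$, let $x=S+d_{i-1}$ and $y=S-d_i$. Both lie between $S/2$ and $3S/2$. Assign to the five tips of the block the radii

$$
\begin{array}{llllll}
x, & x, & 6S-y, & y, & 2S-y & \quad\text{if } x-y=a_i,\\
x, & 6S-x, & y, & y, & 2S-y & \quad\text{if } y-x=a_i .
\end{array}
$$

Consecutive blocks agree at their common tip, since $2S-y=S+d_i$. Assign radius $2$ to both tips of each rhombus of length $4$. These radii fit every rhombus and split exactly one in each block. There are thus $5m+n$ standard sites.

The guard discs about distinct tips are disjoint, and every site is on the boundary of one of them, so they contain no sites. The other guard discs of a rhombus lie in its slab. The slabs are disjoint, so by Lemma 4.1 these discs contain no site of another rhombus. By Lemma 4.3, the sites form a cover.

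*From a cover to signs.* Suppose that $P$ is a cover with at most $k$ sites. Let $r_0,\dots,r_4$ be the values of $r$ at the tips of block $i$, from left to right. The three long rhombi lie between two of length at most $2S$, so $r_0,r_3\le2S$ by Lemma 4.2(a). If the first and third rhombi were both tight, we would have

$$r_1+r_2\ge8S>6S+a_i+2,$$

contrary to Lemma 4.2(a). So one of the two is loose.

By Lemma 4.1, no site belongs to two rhombi. Lemma 4.2(b) now accounts for all $5m+n$ sites. Each block therefore has exactly one loose rhombus, exactly six sites belong to it, and all other rhombi in the row are tight.

For a tight rhombus, $r(u)+r(v)$ lies between $\ell$ and $\ell+2$. Together with Lemma 4.2(c), this leaves two possibilities.

- The first rhombus is loose. Then $r_1=r_0$, and $r_3-r_1$ is within $2$ of $-a_i$.
- The third rhombus is loose. Then $r_3=r_2$, and $r_2-r_0$ is within $2$ of $a_i$.

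In both cases $r_3+r_4$ is within $2$ of $2S$. Write $r_0=S+d_{i-1}$ and $r_4=S+d_i$, which defines $d_0,\dots,d_n$ consistently. For some sign $\sigma_i$ we obtain

$$|d_{i-1}+d_i-\sigma_ia_i|\le4 .$$

Each rhombus of length $S+2$ is tight and has $0\le r\le4$ at its outer tip, so $|d_0|,|d_n|\le4$. The sum $\sum_i(-1)^i(d_{i-1}+d_i)$ telescopes to $(-1)^nd_n-d_0$. Hence

$$\Bigl|\sum_{i=1}^n(-1)^i\sigma_ia_i\Bigr|\le4n+8<16n .$$

This signed sum is a multiple of $16n$, so it is zero. ∎

## 5. Small coordinates

In this section we show that large numbers are not essential to the method. We use two standard results, combined as in Clark et al. [2].

- It is NP-complete to decide whether a planar graph $G=(V,E)$ of maximum degree three has a vertex cover of size at most $c$ (Garey and Johnson [3]).
- Such a graph can be drawn in polynomial time on a square grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths (Valiant [9], Tamassia and Tollis [8]).

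Draw $G$ on a grid of spacing $120$. Cut the drawing into *links* of length $12$, whose ends we call *nodes*. Then make three changes.

1. On each edge of $G$, choose one grid segment of length $120$. Replace its two middle links, running from $a$ to $b$, by three links of lengths $9,6,9$. Attach perpendicular links $aa'$ and $bb'$ of length $12$. The five links from $a'$ to $b'$ form the *edge gadget*.
2. At each vertex $w$, attach a straight path of two links of length $12$ in an unused grid direction, ending at $w'$. This path and the paths from $w$ to its edge gadgets form the *tree* of $w$. Every leaf is an even number of links from $w$.
3. Continue straight on from each primed node by a link of length $5$, called a *tail*.

The added pieces extend at most $29$ from a vertex or $17$ from $a$ or $b$. The nodes $a,b$ are $24$ apart and $48$ from the ends of their grid segment. The network thus has the following properties.

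- (i) Links meet only at nodes, at angles of $90^\circ$ or $180^\circ$.
- (ii) The open disc with a link as diameter meets no other link.
- (iii) The distance from a node to a link not containing it is at least the length of the shortest link at that node.

Let $m$ be the number of links, and magnify the network by $N=50m$. We continue to quote link lengths as they were before magnification. Replace each link of length $\lambda$ by a rhombus of length $\lambda N-20$, with tips on the link at distance $10$ from its ends. Let $T$ consist of these rhombi and their exterior, and put $k=5m+|E|+c$. We call a link tight, loose or split when its rhombus is.

**Theorem 5.1.** *The Voronoi cover problem is NP-hard even when the bounded regions are pairwise disjoint rhombi whose vertices have integer coordinates bounded by a polynomial in the number of rhombi.*

**Proof.** We show that $G$ has a vertex cover of size at most $c$ if and only if $T$ has a Voronoi cover with at most $k$ sites.

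*From a vertex cover to a Voronoi cover.* Let $C$ be a vertex cover with $|C|\le c$. Give the primed nodes the value $4$ and the free ends of the tails the value $1$. On the unprimed nodes of the tree of $w$, alternate the values $8$ and $4$, with $8$ at $w$ exactly when $w\in C$. In each edge gadget, at least one of $a,b$ now has value $8$. Complete the values from $a$ to $b$ as

$$(8,1,1,8),\qquad(4,5,1,8)\qquad\text{or}\qquad(8,1,5,4).$$

Assign radius $\rho N-10$ to each tip next to a node of value $\rho$. These radii fit every rhombus. They split one link in each edge gadget, one in the tree of each vertex of $C$, and no others. So there are at most $k$ standard sites.

By Lemmas 4.1 and 4.3, it suffices to check that each guard disc is more than $4$ away from the axis sites of other links. For a disc about an end of a short diagonal, (ii) gives a distance of at least $9$. Now consider a disc about a tip next to a node $z$ of value $\rho$. An axis site on another link at $z$ is at least $\rho N$ from $z$. By (i) it is at least that far from the tip, so it is at least $10$ from the disc. Every link at $z$ has length at least $\rho+1$, so by (iii) the links not containing $z$ are at least $N$ from the disc.

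*From a Voronoi cover to a vertex cover.* Suppose that $T$ has a cover with at most $k$ sites. By (i) and (iii), the rhombi are more than $8$ apart. By Lemma 4.1 no site belongs to two of them, so by Lemma 4.2(b) at most $|E|+c$ links are loose.

Put $s=r/N$. Moving from a tip to the adjacent node changes $r$ by at most $10$. Lemma 4.2(a), applied to the tails, therefore gives $s\le5$ at all primed nodes. Likewise, for a tight link $yz$ of length $\lambda$,

$$|s(y)+s(z)-\lambda|\le40/N<1/m .$$

Consider a path between two primed nodes that has an odd number of links, whose lengths have alternating sum $12$. If all its links were tight, the values of $s$ at its ends would total more than $11$. So the path contains a loose link. This applies to each edge gadget, since $12-9+6-9+12=12$. It also applies to the path from $w'$ through the tree of $w$ to a leaf $a$ of an edge gadget, followed by $aa'$.

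Thus every edge gadget has a loose link. Moreover, if neither adjoining tree has one, then both $aa'$ and $bb'$ are loose. Select every vertex whose tree has a loose link, and one end of every edge whose gadget has at least two. This is a vertex cover of size at most $(|E|+c)-|E|=c$. ∎

## 6. Conclusion

We have derived the theorem of Heath and Kasif from the behavior of one thin rhombus, which subtracts with five sites and copies with six. A row of such rhombi encodes Partition, and a planar network of them gives hardness with small coordinates. Both reductions separate $k$ sites from $k+1$, so they leave aside the question of how well minimal Voronoi covers can be approximated.

## References

[1] G. Aloupis, H. Pérez-Rosés, G. Pineda-Villavicencio, P. Taslakian and D. Trinchet-Almaguer, Fitting Voronoi diagrams to planar tesselations, in: *Combinatorial Algorithms*, Lecture Notes in Computer Science 8288 (Springer, 2013) 349–361; arXiv:1308.5550.

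[2] B.N. Clark, C.J. Colbourn and D.S. Johnson, Unit disk graphs, *Discrete Math.* 86 (1990) 165–177.

[3] M.R. Garey and D.S. Johnson, The rectilinear Steiner tree problem is NP-complete, *SIAM J. Appl. Math.* 32 (1977) 826–834.

[4] M.R. Garey and D.S. Johnson, *Computers and Intractability* (Freeman, 1979).

[5] D. Heath and S. Kasif, The complexity of finding minimal Voronoi covers with applications to machine learning, *Comput. Geom.* 3 (1993) 289–305.

[6] R.M. Karp, Reducibility among combinatorial problems, in: *Complexity of Computer Computations* (Plenum, 1972) 85–103.

[7] J. Rohrer and S. Weber, Reducing nearest neighbor training sets optimally and exactly, arXiv:2302.02132 (2023).

[8] R. Tamassia and I.G. Tollis, Planar grid embedding in linear time, *IEEE Trans. Circuits Syst.* 36 (1989) 1230–1234.

[9] L.G. Valiant, Universality considerations in VLSI circuits, *IEEE Trans. Comput.* 30 (1981) 135–140.
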